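\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\A}{\alpha}
\newcommand{\Ab}{\bar\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\partial}
\newcommand{\sv}{\sigma_v}
\newcommand{\su}{\sigma_u}
\newcommand{\om}{\omega}

\title{When Does Robust Estimation Erase Inefficiency\\ in Stochastic Frontier Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks whether the minimum density power divergence estimator of a stochastic frontier model can declare all firms efficient when inefficiency is present, the sample is large and there are no outliers. The answer changes at an explicit value $\A^*=0.6667\ldots$ of the tuning parameter, slightly larger than $2/3$. For $\A\le\A^*$, we prove that the estimated scale of inefficiency stays away from zero under every symmetric unimodal noise and every non-uniform inefficiency with a nonincreasing density. No moments are assumed. For each $\A\in(\A^*,1]$, we give data of this kind for which the normal--exponential estimate of that scale is almost surely exactly zero in all large samples. Normal, Laplace and logistic noise never cause this failure.
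\end{abstract}

\section{Introduction}
A stochastic frontier (SF) model splits the deviation of output from a production frontier into symmetric noise and nonnegative inefficiency. In a cross section, the split rests on the asymmetry of the composed error. Waldman (1982) showed that when the least squares residuals are skewed in the wrong direction, the normal--half normal likelihood has a local maximum at which inefficiency vanishes. At that point every firm receives a technical efficiency (TE) score of one.

This wrong skewness problem has been studied extensively for the likelihood. Simar and Wilson (2010) treated it as a sampling event, whereas Carree (2002) and Hafner et al.\ (2018) allowed the inefficiency itself to be negatively skewed. Horrace and Wright (2020) extended Waldman's stationary point to other parametric SF likelihoods. For a review, see Papadopoulos and Parmeter (2024). When the noise is symmetric and third moments exist, the population version of the problem is simple: third cumulants add, so the noise cannot reverse the skewness of the inefficiency.

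Another line of work concerns outliers. Song et al.\ (2017) applied the minimum density power divergence (MDPD) method of Basu et al.\ (1998) to SF models, using the standard SF densities as pseudo densities that need not be correct. Stead et al.\ (2023) instead gave conditions on the error distributions under which maximum likelihood is robust. The theory of Song et al.\ keeps the scale $\su$ of the inefficiency away from zero by assumption. In their application, however, the estimate of $\su^2$ falls from $0.423$ to $0.041$ as the tuning parameter $\A$ rises from $0$ to $0.5$, and larger values of $\A$ drive the fit toward the boundary.

This study asks whether the robust criterion can itself remove inefficiency that is really there. The relevant quantity is a Gaussian-weighted third moment, whose center and bandwidth are chosen by the estimator. It is not additive under convolution, so symmetric noise can affect its sign. Decreasing densities are known to be positively skewed in strong senses (see Kovchegov et al., 2022), but such results concern the inefficiency alone and not its sum with an arbitrary noise.

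We find the exact range of $\A$ for which the sign is always correct. Let $\A^*$ be the root in $(0,1)$ of
\begin{equation}\label{star}
(1-\A)\int_0^1e^{-3t^2/4}\,dt+\frac{\A^2}{(1+\A)^{3/2}}=e^{-3/4}.
\end{equation}
It satisfies $2/3<\A^*<0.667$. For $\A\le\A^*$, no symmetric unimodal noise can hide a non-uniform inefficiency with a nonincreasing density. For $\A^*<\A\le1$, uniform noise hides every such inefficiency with a finite third moment, once its scale is small enough. Under the normal--exponential pseudo density, this holds for the global minimizer of the criterion. We are not aware of an earlier result of either kind.

Section 2 defines the estimator and states the results. Section 3 discusses what they imply for the choice of $\A$, and Section 4 concludes. All proofs are in the Appendix.

\section{Zero inefficiency in robust estimation}
This section first reduces the question to the sign of a weighted moment and then determines that sign.

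\subsection{The MDPD estimator for SF models}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
\[Y=X^T\beta_0+V-U,\]
and put $W=U-V$. We use the following assumptions.
\begin{enumerate}
\item[\bf A1.] $X$, $U$ and $V$ are independent, the first component of $X$ is $1$, and $P(X^Tb=0)<1$ for all $b\ne0$.
\item[\bf A2.] $V$ has a density that is even and nonincreasing on $(0,\infty)$.
\item[\bf A3.] $U\ge0$ has a nonincreasing density on $(0,\infty)$, possibly together with an atom at $0$. It is neither identically zero nor uniform on an interval.
\end{enumerate}
Assumption {\bf A2} allows tails of any weight. Assumption {\bf A3} covers the half normal and exponential laws, a share of fully efficient firms, and a heavy tail of poor performers. A uniform $U$ is excluded because it makes $W$ symmetric.

The pseudo model takes $V\sim N(0,\sv^2)$ and $U=\su Z$, where $Z$ is standard half normal (case [NH]) or standard exponential (case [NE]). Let $f_\theta(y|x)$ be the resulting conditional density, with
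\[\theta=(\beta,\sv,\su)\in\Theta=\mathcal B\times[\underline\sigma,\overline\sigma]\times[0,\overline\sigma].\]
Here $\mathcal B$ is compact and $\underline\sigma>0$. Note that $\su=0$ is permitted. For $\A>0$, the MDPD estimator $\hat\theta_n=(\hat\beta_n,\hat\sigma_{v,n},\hat\sigma_{u,n})$ is any minimizer over $\Theta$ of
\[H_n(\theta)=\frac1n\sum_{i=1}^n\Big\{\int f_\theta^{1+\A}(y|X_i)\,dy-\Big(1+\frac1\A\Big)f_\theta^\A(Y_i|X_i)\Big\}.\]
The minimizers of $H(\theta)=\E H_n(\theta)$ are called pseudo parameters.

\subsection{The weighted skewness}
Let $\phi_s$ be the $N(0,s^2)$ density. A {\it best normal fit} is a pair $(m,s)\in\mathbb R\times(0,\infty)$ minimizing
\begin{equation}\label{normal}
\int\phi_s^{1+\A}-\Big(1+\frac1\A\Big)\E\phi_s^\A(W-m)
=\frac{1+\A}{\A(2\pi s^2)^{\A/2}}\Big\{\frac{\A}{(1+\A)^{3/2}}-\E e^{-\A\zeta^2/2}\Big\},
\end{equation}
where $\zeta=(W-m)/s$. Such a pair exists under {\bf A1} and {\bf A2}, and it solves
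\begin{equation}\label{foc}
\E\big[\zeta e^{-\A\zeta^2/2}\big]=0,\qquad \E\big[(1-\zeta^2)e^{-\A\zeta^2/2}\big]=\frac{\A}{(1+\A)^{3/2}}.
\end{equation}
At a solution of (\ref{foc}), define the {\it weighted skewness}
\[S_\A=\E\big[\zeta^3e^{-\A\zeta^2/2}\big].\]
The last assumption says only that $\Theta$ is large enough. Let $e_1=(1,0,\dots,0)^T$.
\begin{enumerate}
\item[\bf A4.] For some best normal fit $(m,s)$, the point $\beta_0-me_1$ is interior to $\mathcal B$ and $\underline\sigma<s<\overline\sigma$.
\end{enumerate}
Write $\theta^\circ=(\beta_0-me_1,s,0)$. The following proposition is the analogue of Waldman's criterion for the MDPD estimator.

\begin{prop}\label{P1}
Let $\A>0$, assume {\bf A1}, {\bf A2} and {\bf A4}, and evaluate $S_\A$ at the fit in {\bf A4}. The following hold under [NH] and [NE].
\begin{enumerate}
\item[(a)] If $S_\A>0$, then every pseudo parameter has $\su>0$, and $\liminf_n\hat\sigma_{u,n}>0$ almost surely.
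\item[(b)] Suppose that $S_\A<0$ and that the best normal fit is unique. Then, almost surely for all large $n$, every minimizer of $H_n$ on the face $\{\su=0\}$ is a local minimizer of $H_n$ on $\Theta$. If, in addition, $\theta^\circ$ is the only pseudo parameter, then $\hat\sigma_{u,n}=0$ for all large $n$, almost surely.
\end{enumerate}
\end{prop}

\subsection{The threshold}
We now state the main result.

\begin{thm}\label{T1}
Let $0<\A\le\A^*$ and assume {\bf A1}--{\bf A3}. Then $S_\A>0$ at every solution of (\ref{foc}). Consequently, if {\bf A4} holds, then under [NH] and [NE] every pseudo parameter has $\su>0$, and
\[\liminf_{n\to\infty}\hat\sigma_{u,n}>0\quad\text{almost surely}.\]
\end{thm}

\noindent{\bf Remark 1.} The conclusion on pseudo parameters extends to any larger pseudo model whose members with $\su=0$ are normal. It therefore covers the normal--truncated normal model of Song et al.\ (2017), when the half normal is included in it.\\

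The constant $\A^*$ cannot be increased.

\begin{thm}\label{T2}
Let $\A^*<\A\le1$ and assume {\bf A1}. Let $V$ be uniform on $[-1,1]$ and $U=\epsilon U_0$, where $U_0$ satisfies {\bf A3} and $\E U_0^3<\infty$. Suppose that $\Theta$ satisfies {\bf A4} for the error law with $\epsilon=0$. Then the following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item[(a)] The best normal fit is unique and $S_\A<0$. Thus, under [NH] and [NE], almost surely $H_n$ has a local minimizer with $\su=0$ for all large $n$.
\item[(b)] Under [NE], $\theta^\circ$ is the only pseudo parameter, and
\[P\big(\hat\sigma_{u,n}=0\ \text{for all large }n\big)=1.\]
\end{enumerate}
\end{thm}

\noindent{\bf Remark 2.} The data in Theorem \ref{T2} contain no outliers, and their ordinary skewness has the correct sign. One may take $U_0$ exponential, so that only the noise is misspecified. For [NH] we prove local minimality only, which is the form of Waldman's conclusion. We do not know whether that minimum is global.\\

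Several familiar noise laws are safe beyond the threshold. A density $f$ is a P\'olya frequency function of order $4$ if $\det[f(x_i-y_j)]_{i,j\le r}\ge0$ for all $r\le4$, $x_1<\dots<x_r$ and $y_1<\dots<y_r$. The normal, Laplace and logistic densities have this property, as do their convolutions (Karlin, 1968).

\begin{prop}\label{P2}
If the density of $V$ is also a P\'olya frequency function of order $4$, then Theorem \ref{T1} holds for every $\A>0$.
\end{prop}

\section{The choice of $\A$}
The tuning parameter is usually chosen by weighing robustness against variance. Theorems \ref{T1} and \ref{T2} add a restriction that does not fade as $n$ grows. Among the values $\A\in(0,1]$, exactly those with $\A\le\A^*$ guarantee the correct weighted skewness under {\bf A1}--{\bf A3}. The range $[0.1,0.4]$ suggested by Song et al.\ (2017) has this guarantee, while the minimum $L_2$-distance estimator ($\A=1$) does not. When the noise law is unknown, $2/3$ is thus a natural upper limit for a data-driven search over $\A$.

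The results also bear on the Korean manufacturing data of Song et al., where the fit approaches the boundary for $\A>0.5$. If the pseudo value of $\su$ were zero for some $\A\le2/3$, then heavy-tailed symmetric unimodal noise could not be the explanation: one of the assumptions would have to fail. This is not a test, because Theorem \ref{T1} gives no uniform lower bound on the pseudo value, and a boundary estimate can result from sampling error. Nor does a positive pseudo value imply that the TE scores are accurate under misspecification.

\section{Conclusion}
This study has determined when down-weighting alone can turn an inefficient industry into an apparently efficient one. For $\A\le\A^*$ this is asymptotically impossible under simple shape restrictions on the two error components. For $\A^*<\A\le1$ it happens already with uniform noise. The global behavior of the half normal fit above $\A^*$, and the corresponding threshold for panel data, remain open.

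\section{Appendix}
Throughout, we write
\[\om(y)=e^{-y^2/2},\qquad I(y)=\int_0^y\om,\qquad \Ab=1-\A,\qquad c=\A^2(1+\A)^{-3/2}.\]
As a function of $\A$,
\[c'=\A(2+\A/2)(1+\A)^{-5/2},\qquad c''=(2-2\A-\A^2/4)(1+\A)^{-7/2}.\]
Hence $c$ is convex on $[0,0.89]$, and $c'$ is largest at $\A=\sqrt{24}-4$. Evaluating $c'$ there, and taking the tangent to $c$ at $\A=0.44$, we get
\begin{equation}\label{c}
0\le c'<0.45\ \text{ on }[0,1],\qquad c\ge0.392\A-0.061\ \text{ on }[0,0.89].
\end{equation}
The integral in (\ref{star}) equals $0.797507\ldots$, so the left side of (\ref{star}) is strictly decreasing. It exceeds the right side by about $2.9\times10^{-5}$ at $\A=2/3$, and it is smaller at $\A=0.667$. This locates $\A^*$.

For $0<\A\le1$ we shall use the increasing convex function
\begin{equation}\label{a}
a(v)=\Ab\int_0^1e^{v(1-t^2)/2}dt+ce^{v/2},\qquad\text{for which}\quad \om(b)\,a(b^2)=\Ab\,\frac{I(b)}b+c .
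\end{equation}
By (\ref{star}), $a(3/2)-1$ has the sign of $\A^*-\A$. We also use the standard fact that the integral of a log-concave function from the left end of its support is log-concave.\\

\noindent{\bf Proof of Proposition \ref{P1}}\\
The expression (\ref{normal}) is negative for $m=0$ and large $s$, and it is bounded below by $-Cs^{-\A}$. Since $W$ has a density, it is positive for small $s$, uniformly in $m$. It is also positive for large $|m|$ when $s$ is in a compact set. So a best normal fit exists, and differentiation gives (\ref{foc}).

We center the parameters as in Azzalini (1985). Put
\[\tilde\beta=\beta-\su(\E Z)e_1,\qquad s^2=\sv^2+\su^2\operatorname{Var}Z,\qquad \tau=\su,\qquad \bar Z=Z-\E Z.\]
Then $f_\theta(y|x)=f_{s,\tau}(x^T\tilde\beta-y)$, where $f_{s,\tau}(y)=\E\phi_{\sv}(y-\tau\bar Z)$. Hence
\begin{equation}\label{L}
H(\theta)=\E L\big(X^T(\beta_0-\tilde\beta),s,\tau\big),\qquad
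L(m,s,\tau)=\int f_{s,\tau}^{1+\A}-\Big(1+\frac1\A\Big)\E f^\A_{s,\tau}(W-m).
\end{equation}

Each partial derivative of $f=f_{s,\tau}(y)$ has the form $\E[\Pi\,\phi_{\sv}(y-\tau\bar Z)]$, where $\Pi$ is a polynomial in $\bar Z$ and $y-\tau\bar Z$ with coefficients bounded on $\Theta$. By H\"older's inequality, it is $O(f^{1-\delta})$ for every $\delta\in(0,1)$. Therefore, uniformly on $\mathbb R\times\Theta$, every derivative of $f^\A$ is bounded and every derivative of $f^{1+\A}$ is $O(f)=O((1+y^2)^{-1})$. It follows that $L$ is smooth. By the uniform strong law (Ferguson, 1996, Chapter 16), $H_n\to H$ and $\pa_\tau^3H_n\to\pa_\tau^3H$ uniformly on $\Theta$, almost surely.

The law $f_{s,\tau}$ has mean $0$, variance $s^2$ and higher cumulants $\kappa_j\tau^j$, where $\kappa_j$ are the cumulants of $Z$. In both cases $\kappa_3>0$ and $\kappa_4>0$. Differentiating the characteristic function at $\tau=0$ gives $\pa_\tau f=\pa_\tau^2f=0$ and $\pa_\tau^jf=(-1)^j\kappa_j\phi_s^{(j)}$ for $j=3,4$. Thus the first two $\tau$-derivatives of $L$, $H$ and $H_n$ vanish on $\{\tau=0\}$. With $He_3(z)=z^3-3z$ and $He_4(z)=z^4-6z^2+3$, we have for $j=3,4$
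\begin{equation}\label{d34}
\pa_\tau^jL(m,s,0)=\frac{(1+\A)\kappa_j}{s^j}\Big\{\int\phi_s^{1+\A}(y)He_j(y/s)\,dy-\E\big[\phi_s^\A(W-m)He_j(\zeta)\big]\Big\}.
\end{equation}
At a solution of (\ref{foc}), $\pa_\tau^3L$ is therefore a negative multiple of $S_\A$.

(a) By (\ref{L}), $\theta^\circ$ minimizes $H$ on the face $\{\su=0\}$. A small increase of $\tau$ stays in $\Theta$ by {\bf A4}, and it strictly lowers $H$. So the compact set of minimizers of $H$ is disjoint from the face. Uniform convergence gives the claim on $\hat\sigma_{u,n}$.

(b) There is a fixed box around $\theta^\circ$ in the centered coordinates on which $\pa_\tau^3H_n>0$ for all large $n$, almost surely. On this box $H_n$ is strictly increasing in $\tau$. By (\ref{L}) and {\bf A1}, $\theta^\circ$ is the only minimizer of $H$ on the face. Hence the minimizers of $H_n$ on the face converge to $\theta^\circ$ and are eventually local minimizers on $\Theta$. If $\theta^\circ$ is the only pseudo parameter, then $\hat\theta_n$ eventually lies in the box, which forces $\hat\sigma_{u,n}=0$.\hfill$\Box$\\

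We next prepare the proof of Theorem \ref{T1}. We use two classical facts (Dharmadhikari and Joag-Dev, 1988, Chapter 1). By Khinchine's theorem, $U$ is uniform on $[0,A]$ given some random $A\ge0$, and a symmetric unimodal variable is uniform on $[-B,B]$ given some random $B$. Under {\bf A3}, $A$ is not constant. By Wintner's theorem, a sum of independent symmetric unimodal variables is symmetric unimodal.

Fix a solution $(m,s)$ of (\ref{foc}). Multiply $U$ and $V$ by $\sqrt\A/s$, keeping their names, and put $x=m\sqrt\A/s$. Define
\[q(y)=\E\om(y-V),\qquad\psi=-q',\qquad R=\psi''/\psi,\qquad k=\psi'-\Ab q-c,\qquad K(y)=\int_0^yk.\]
The functions $q$ and $k$ are even, while $\psi$ and $K$ are odd. Equations (\ref{foc}) and the definition of $S_\A$ become
\begin{equation}\label{foc2}
\E\psi(U-x)=0,\qquad \E k(U-x)=0,\qquad \A^{3/2}S_\A=\E\psi''(U-x).
\end{equation}
By Khinchine's theorem $\psi=\E\psi_B$, where
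\begin{equation}\label{psib}
\psi_b(y)=\om(y)\,\om(b)\,\frac{\sinh by}{b}.
\end{equation}
Hence $\psi>0$ and $\psi'/\psi\ge1/y-y$ on $(0,\infty)$. The first equation in (\ref{foc2}) then gives $x>0$. Finally, for bounded continuous $g$,
\begin{equation}\label{mix}
\E g(U-x)=\E\Big[\frac1A\int_{-x}^{A-x}g\Big],
\end{equation}
where the bracket means $g(-x)$ when $A=0$.

Lemmas \ref{L1} and \ref{L2} show that it suffices to prove $R(x)\le-3/2$. Lemmas \ref{L3}--\ref{L5} serve to deduce this bound from (\ref{foc2}).

\begin{lm}\label{L1}
If $R(y)-R(x)$ has the sign of $y-x$ for all $y>0$, then $S_\A>0$.
\end{lm}
\begin{proof}
Apply (\ref{mix}) to the odd function $\psi''-R(x)\psi$, which vanishes at $-x$. By (\ref{foc2}),
\[\A^{3/2}S_\A=\E\Big[\frac1A\int_x^{|A-x|}\{R(y)-R(x)\}\psi(y)\,dy\,;\ A>0\Big].\]
The inner integral is positive unless $A=2x$. Thus $S_\A>0$ unless $A\in\{0,2x\}$ almost surely. In that case $0=\E\psi(U-x)=-\psi(x)P(A=0)$, so $A$ is constant, contrary to {\bf A3}.
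\end{proof}

\begin{lm}\label{L2}
If $y_0>0$ and $R(y_0)\le-3/2$, then $y_0^2\le3/2$, and $R(y)-R(y_0)$ has the sign of $y-y_0$ for all $y>0$.
\end{lm}
\begin{proof}
Let $C(z)=\sqrt z\coth\sqrt z=1+\sum_{j\ge1}2z/(z+\pi^2j^2)$. This function is strictly concave, and for $z>0$ it satisfies $0<C'<1/3$ and $2zC'=z+C-C^2$. Hence
\begin{equation}\label{ric}
z(1-3C')-(C-1)^2=C-1-zC'>0.
\end{equation}
By (\ref{psib}),
\[D(y,b):=\frac{\psi_b''(y)}{\psi_b(y)}+\frac32=y^2+b^2+\frac12-2C(b^2y^2).\]
With $z=b^2y^2$, the inequality of arithmetic and geometric means and (\ref{ric}) give
\begin{equation}\label{D}
\pa_yD+\frac{4y}3D=\frac{4y}3\big\{y^2+b^2(1-3C'(z))-2(C(z)-1)\big\}>0.
\end{equation}
Since $D$ is symmetric in its arguments, (\ref{D}) also gives $e^{2b^2/3}D(y,b)\ge D(y,0)=y^2-3/2$.

Let $\E_y$ denote expectation over $B$ with the weight $\psi_B(y)/\psi(y)$. Then $R(y)+3/2=\E_yD(y,B)$, which is positive if $y^2>3/2$. Moreover,
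\[R'(y)=\E_y\pa_yD(y,B)+\operatorname{Cov}_y\Big(D(y,B),\frac{\psi_B'(y)}{\psi_B(y)}\Big).\]
For $y^2\le3/2$, both $D(y,b)$ and $\psi_b'(y)/\psi_b(y)=C(b^2y^2)/y-y$ are nondecreasing in $b$, because $0<C'<1/3$. So the covariance is nonnegative, and (\ref{D}) yields
\[R'+\tfrac43y\,(R+\tfrac32)>0\quad\text{on }(0,\sqrt{3/2}\,].\]
Thus $e^{2y^2/3}(R+3/2)$ is strictly increasing there. The set $\{y>0:R(y)\le-3/2\}$ is therefore an initial interval of $(0,\sqrt{3/2}\,]$, and $R'>0$ on it.
\end{proof}

In Lemmas \ref{L3}--\ref{L5}, we assume $0<\A\le\A^*$ and put $\vartheta=(2+\A)/3<0.89$.

\begin{lm}\label{L3}
Let $\mu=a'(3/2)$. Then $0.42<\mu<0.62$ and, for $y>0$,
\begin{equation}\label{sturm}
K''(y)+\frac1\mu K(y)\le-\frac76\psi(y).
\end{equation}
Moreover, $K(y)\ge0$ implies $R(y)\le-3/2$.
\end{lm}
\begin{proof}
From (\ref{a}), $\mu=(0.6147\ldots)\Ab+(1.0585\ldots)c$. By (\ref{c}) this decreases in $\A$, and it exceeds $0.423$ at $\A=0.667$. By (\ref{star}) and (\ref{c}),
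\[a(3/2)-1\ge e^{3/4}(0.797-0.45)(\A^*-\A)\ge\mu(\A^*-\A).\]
Convexity now gives $a(v)-1\ge\mu(v-3/2+\A^*-\A)$ for all $v\ge0$.

Add to $V$ an independent uniform variable on $[-y,y]$. The sum is symmetric unimodal, so it is uniform on $[-B_y,B_y]$ given some $B_y$. Averaging $\psi'$, $\psi'''$ and $k$ over $[-y,y]$, we obtain
\[\frac{\psi(y)}y=\E\om(B_y),\quad\frac{\psi''(y)}y=\E\big[(B_y^2-3)\om(B_y)\big],\quad\frac{K(y)}y=\E\big[(1-a(B_y^2))\om(B_y)\big].\]
Hence $K\le-\mu\{\psi''+(3/2+\A^*-\A)\psi\}$, which proves the last claim. Since $K''=\psi''+\Ab\psi$ and $1/2+\A^*>7/6$, it also proves (\ref{sturm}).
\end{proof}

\begin{lm}\label{L4}
If $0\le t\le\sqrt{3/2}$ and $y\ge t+1$, then $k(y)+\vartheta t\,\psi(y)<0$.
\end{lm}
\begin{proof}
By linearity we may take $V$ uniform on $[-b,b]$. Put $\lambda=\vartheta t$ and $G(u)=(\A+\lambda u-u^2)\om(u)$. We must show that
\[\int_{y-b}^{y+b}G-2cb<0.\]
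As $\sqrt\A<5/6$, we have $G\le0$ on $[t+5/6,\infty)$. So we may assume $u:=y-b<t+5/6$. Then $y+b>\eta:=t+7/6$ and $b\ge t+1-u$, so the left side is at most
\[\Lambda(u)=\int_u^\eta G-2c(t+1-u).\]
The function $G$ is log-concave where it is positive, and $G(0)=\A>2c$ by (\ref{c}). Thus $\{G>2c\}$ is an interval containing $0$, and the maximum of $\Lambda$ on $[0,t+5/6]$ is attained at an endpoint. Since $\Lambda(t+5/6)<0$, it remains to consider $u=-r\le0$, where
\[\Lambda(-r)=\lambda+(\eta-\lambda)\om(\eta)-\Ab I(\eta)-2c(t+1)+\int_0^r\{G(-v)-2c\}\,dv.\]
For fixed $r$, the second derivative in $t$ is $\{(\eta-\lambda)(\eta^2-1)+\Ab\eta/3\}\om(\eta)>0$. It therefore suffices to check $t=0$ and $t=\sqrt{3/2}$.

The number $d=\A-2c$ increases with $\A$ and is at most $0.254$. The last integral is at most $\int_0^\infty(d-v^2)_+dv=\frac23d^{3/2}\le0.34\,d$. To four decimals, $(\om(\eta),I(\eta))$ is $(0.5063,0.9483)$ at $t=0$ and $(0.0573,1.2323)$ at $t=\sqrt{3/2}$. Using (\ref{c}), we get
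\begin{align*}
t=0:&\qquad\Lambda(-r)\le-0.357+1.29\A-2.68c\le-0.193+0.24\A<0,\\
t=\sqrt{3/2}:&\qquad\Lambda(-r)\le-0.325+1.96\A-5.12c\le-0.012.\qedhere
\end{align*}
\end{proof}

\begin{lm}\label{L5}
Let $x_1=\sup\{y\ge0:K\ge0\text{ on }[0,y]\}$. Then $x_1\le\sqrt{3/2}$ and $k<0$ on $(x_1,\infty)$. Furthermore, there is $\lambda\ge0$ such that $h=k+\lambda\psi$ satisfies
\begin{equation}\label{supp}
\int_{x_1}^zh\le0\qquad\text{for all }z\ge0.
\end{equation}
\end{lm}
\begin{proof}
The bound on $x_1$ follows from Lemmas \ref{L2} and \ref{L3}. We have $K(x_1)=0$ and $k(x_1)\le0$. Put $\nu=\mu^{-1/2}<\pi/2$. For $0<t\le1$, (\ref{sturm}) gives
\[k(x_1+t)=k(x_1)\cos\nu t+\int_0^t\cos\nu(t-u)\,(K''+\nu^2K)(x_1+u)\,du<0.\]
Also $k<0$ on $[1,\infty)$, by Lemma \ref{L4} with $t=0$. So $k<0$ on $(x_1,\infty)$. If $x_1=0$, then (\ref{supp}) holds with $\lambda=0$. Assume now that $x_1>0$, and take $\lambda=-k(x_1)/\psi(x_1)$.

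{\it The range $z\le x_1$.} The function $M(y)=\psi(y)-K(y)=\Ab\int_0^yq+cy$ is increasing and concave on $[0,\infty)$, with $M(0)=0$. For $0<u\le y\le x_1$, it follows that
\begin{equation}\label{chord}
\psi(u)\ge M(u)\ge uM(y)/y.
\end{equation}
Hence $M(y)-yM'(y)=\Ab\int_0^yu\psi(u)du\ge\Ab y^2M(y)/3$, and so $M'(y)\le(1/y-\Ab y/3)\psi(y)$. Together with $\psi'/\psi\ge1/y-y$, this gives
\[-k(y)=M'(y)-\psi'(y)\le\vartheta y\,\psi(y)\qquad\text{on }(0,x_1].\]
In particular,
\begin{equation}\label{lam}
0\le\lambda\le\vartheta x_1<7/6.
\end{equation}
By (\ref{sturm}), $yk'-k\le(\vartheta-7/6)y\psi<0$ on $(0,x_1]$, so $k(y)/y$ decreases there. Since $M(x_1)=\psi(x_1)$, (\ref{chord}) gives $\psi(y)/y\ge\psi(x_1)/x_1$. Therefore $h(y)/y\ge h(x_1)/x_1=0$ on $(0,x_1]$, which proves (\ref{supp}) for $z\le x_1$.

{\it The range $z=x_1+t$ with $0<t\le1$.} Put
\[F(t)=-\frac{K(x_1+t)}{\psi(x_1)},\qquad N(t)=\frac{M(x_1+t)}{\psi(x_1)}.\]
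Then $F\ge0$, $F(0)=0$, $F'(0)=\lambda$ and $1\le N(t)\le1+t/x_1$. As $1/\mu+7/6<4$, (\ref{sturm}) implies $F''+4F\ge\frac76N$. We need the nonnegativity of
\[\Delta(t):=-\frac1{\psi(x_1)}\int_{x_1}^{x_1+t}h=F(t)+\lambda\int_0^t(F-N).\]
Let $w_0(t)=\frac12\sin2t$ and $w_{j+1}(t)=\int_0^tw_j$, so that $w_0+4w_2=t$ and $w_1+4w_3=t^2/2$. The function $w=w_0+\lambda w_1$ is nonnegative on $[0,1]$ and satisfies $w''+4w=\lambda$, $w(0)=0$ and $w'(0)=1$. Multiplying the inequality for $F(u)$ by $w(t-u)$ and integrating by parts, we get
\[\Delta(t)\ge\lambda w(t)+\int_0^t\Big\{\frac76w(t-u)-\lambda\Big\}N(u)\,du.\]
Write $N=1+(N-1)$. By (\ref{lam}),
\[\tfrac76w-\lambda\ge-\lambda(1-w_0-w_1),\qquad 0\le\lambda\{N(u)-1\}\le0.89u.\]
Also $w_0+w_1\le(1+\sqrt5)/4<1$. Hence, with all $w_j$ evaluated at $t$,
\[\Delta(t)\ge\Big(\lambda^2+\frac76\Big)w_1-\frac{17}6\lambda w_2-0.89\,(w_1-w_2+3w_3).\]
The $w_j$ are log-concave on $(0,1]$, so $\rho=w_2/w_1$ and $w_3/w_2$ are nondecreasing. To four decimals, $(w_1,w_2,w_3)=(0.3540,0.1363,0.0365)$ at $t=1$. Thus $\rho<0.39$ and $w_3<0.27w_2$. Minimizing the quadratic in $\lambda$, we conclude that
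\[\Delta(t)\ge w_1\,(0.276+0.169\rho-2.01\rho^2)>0.\]

{\it The range $z>x_1+1$.} By (\ref{lam}) and Lemma \ref{L4} with $t=x_1$, we have $h<0$ on $[x_1+1,\infty)$. So (\ref{supp}) continues to hold.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}}\\
Take $x_1$, $\lambda$ and $h$ from Lemma \ref{L5}, and suppose that $x>x_1$. Then $K(x)<K(y)$ for all $0\le y<x$, and in particular $K(x)<0$. For $z\ge0$, (\ref{supp}) gives
\[\int_{-x}^zh\le\int_{-x}^{x_1}h=K(x)+\lambda\{q(x)-q(x_1)\}<0.\]
For $-x<z<0$,
\[\int_{-x}^zh=K(x)-K(|z|)+\lambda\{q(x)-q(|z|)\}<0.\]
Also $h(-x)=k(x)-\lambda\psi(x)<0$. By (\ref{mix}), $\E h(U-x)<0$, which contradicts (\ref{foc2}).

Hence $x\le x_1$ and $K(x)\ge0$. Lemma \ref{L3} gives $R(x)\le-3/2$, and Lemmas \ref{L2} and \ref{L1} give $S_\A>0$. The remaining claims follow from Proposition \ref{P1}(a).\hfill$\Box$\\

For Theorem \ref{T2}(b), we need to know that no normal--exponential density fits the uniform law as well as the best normal density. The next two lemmas show this. The first rests on a comparison with a parabola, an idea from affine differential geometry, where convexity of $(\varphi'')^{-2/3}$ means that the graph of $\varphi$ has nonpositive affine curvature (Blaschke, 1923).

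\begin{lm}\label{L6}
Let $f$ be a normal--exponential density with $\sv,\su>0$, and let $f^*$ be its symmetric decreasing rearrangement. Then $\log f^*(y)$ is a strictly convex and strictly decreasing function of $y^2$.
\end{lm}
\begin{proof}
After an affine change of variable, $\varphi=-\log f$ is the sum of an affine function and $-\log\Phi$, where $\Phi$ is the standard normal distribution function. Let $J_j(y)=\int_0^\infty t^je^{yt-t^2/2}dt$ and $r_j=J_j/J_{j-1}$. Then $J_j'=J_{j+1}$ and $\varphi''=J_1/J_0^2>0$. The function $\phi_1J_j/j!$ is the $j$-fold integral of $\Phi$ from $-\infty$. Its log-concavity for $j=3$ gives $r_3\le\frac32r_2$. For $l=\log\varphi''$, we thus have
\[l'=r_2-2r_1,\qquad l''=r_2(r_3-r_2)-2r_1(r_2-r_1)\le\tfrac12(l')^2.\]
Consequently $(e^{-2l/3})''\ge\frac19(l')^2e^{-2l/3}$. Since $l$ is analytic and not constant, $(\varphi'')^{-2/3}$ is strictly convex.

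For $v>\min\varphi$, let $[y_-,y_+]=\{\varphi\le v\}$ and $d(v)=y_+-y_-$. Put $P=-\varphi'(y_-)$ and $Q=\varphi'(y_+)$. Then
\[d'=\frac1P+\frac1Q,\qquad d''=-\frac{\varphi''(y_-)}{P^3}-\frac{\varphi''(y_+)}{Q^3}.\]
Let $\rho^3=2d/(d')^2$, and let $g$ be the affine function with $g(y_-)=(\rho/P)^2$ and $g(y_+)=(\rho/Q)^2$. Direct integration over $[y_-,y_+]$ gives
\[\int g^{-3/2}=P+Q=\int\varphi'',\qquad\int(y-y_-)g^{-3/2}=Qd=\int(y-y_-)\varphi''.\]
So $\varphi''-g^{-3/2}$ is orthogonal to all affine functions, and it has at least two zeros in $(y_-,y_+)$. The strictly convex function $(\varphi'')^{-2/3}-g$ has the same zeros, and hence it is positive at both endpoints. This gives $-d''<2/\rho^3=(d')^2/d$, that is, $(d^2)''>0$. The lemma follows because $f^*(d(v)/2)=e^{-v}$.
\end{proof}

When $W$ is uniform on $[-1,1]$, the population criterion for a density $f$ is
\[\mathcal L(f)=\int f^{1+\A}-\frac{1+\A}{2\A}\int_{-1}^1f^\A.\]
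We use the same formula for functions of mass less than one. For $0<p\le1$, $b=\sqrt\A/s$ and $r=pb$, there is a constant $C_\A>0$ such that
\begin{equation}\label{sub}
\mathcal L(p\phi_s)=C_\A\,\frac{r^\A}b\Big\{\frac{cr}\A-I(b)\Big\}.
\end{equation}

\begin{lm}\label{L7}
Let $0<\A\le1$. If $f$ is any translate of a density in Lemma \ref{L6}, then $\mathcal L(f)>\min_s\mathcal L(\phi_s)$.
\end{lm}
\begin{proof}
Rearrangement does not increase $\mathcal L$, so we may replace $f$ by $f^*$. Note that $f(1)<1/2$. Let $-t_0<0$ be the derivative of $\log f$ with respect to $y^2$ at $y=1$, and put $G_t(y)=f(1)e^{t(1-y^2)}$ for $t\ge t_0$.

By Lemma \ref{L6}, $\int G_{t_0}<1$, and $G_t<f$ on $|y|>1$ for every $t\ge t_0$. Let $y_t$ be the smallest point of $[0,1]$ such that $G_t\ge f$ on $[y_t,1]$. Strict convexity shows that $G_t<f$ on $[0,y_t)$ and that $y_t$ is continuous in $t$. Hence $z_t=G_t(y_t)$ is continuous, with $z_{t_0}=f(1)$ and $z_t\to\infty$. Moreover, $G_t(y)$ lies between $f(y)$ and $z_t$ for all $|y|\le1$.

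Increase $t$ until $z_t=1/2$ or $\int G_t=1$, whichever occurs first, and write $G=G_t$. The function $\delta(z)=z^\A-\frac12z^{\A-1}$ is increasing, and $\delta(z_t)\le0$. Therefore
\[\frac{\mathcal L(f)-\mathcal L(G)}{1+\A}=\int_{|y|\le1}\int_{G(y)}^{f(y)}\delta(z)\,dz\,dy+\int_{|y|>1}\int_{G(y)}^{f(y)}z^\A\,dz\,dy>\delta(z_t)\Big(1-\int G\Big)=0.\]

It remains to show that (\ref{sub}) is minimized with $p=1$. Its infimum over $0<r\le b$ is negative. It is attained, because (\ref{sub}) is positive for large $r$ and is at least $-C_\A r^\A\min\{1,I(\infty)/b\}$. If the minimum had $p<1$, both partial derivatives would vanish, giving
\[p=\sqrt{1+\A}\,\frac{I(b)}b,\qquad\om(b)=\frac{I(b)}{(1+\A)b}.\]
Then $p^2=(I(b)/b)^3/\om(b)$. Jensen's inequality gives $I(b)/b\ge e^{-b^2/6}$, so $p\ge1$, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}\\
Write $L_\epsilon$ for the function $L$ in (\ref{L}). By the bounds in the proof of Proposition \ref{P1}, $L_\epsilon$ and each of its derivatives converge to those of $L_0$ as $\epsilon\to0$. The convergence is uniform over $m\in\mathbb R$ and the scale parameters in $\Theta$.

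{\it The case $\epsilon=0$.} For each $s$, $L_0(m,s,0)$ is minimized only at $m=0$, where its second derivative in $m$ is positive. By (\ref{sub}) with $p=1$,
\[\frac{d}{db}L_0(0,\sqrt\A/b,0)=C_\A b^{\A-1}\om(b)\{a(b^2)-1\}.\]
So the best normal fit is $(0,s_0)$, where $s_0=\sqrt\A/b_0$ and $a(b_0^2)=1$. It is unique, and its Hessian is positive definite, since the mixed derivative vanishes by symmetry. Because $\A>\A^*$,
\begin{equation}\label{b0}
b_0^2>3/2.
\end{equation}

We claim that $\pa_\tau^4L_0(0,s_0,0)>0$. The uniform law and $N(0,s_0^2)$ both satisfy (\ref{foc}) at $(0,s_0)$. We may therefore replace $He_4(z)$ by $z^4-3z^2$ in (\ref{d34}). Integration by parts and (\ref{a}) then show that the derivative is a positive multiple of
\begin{equation}\label{kurt}
\frac{3c}{1+\A}-(3\A-b_0^2)\,\om(b_0).
\end{equation}
By (\ref{a}), (\ref{b0}) and $1+\A\ge2\sqrt\A$,
\[\om(b_0)\le0.8\Ab+2^{-3/2}\A^{5/4}\le(2-\A)/e\le e^{-\A}.\]
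The middle inequality holds at $\A=2/3$ and $\A=1$, and hence between them by convexity. Thus $b_0^2\ge2\A$, and $(3\A-b_0^2)\om(b_0)\le\A e^{-\A}<0.37$. The first term of (\ref{kurt}) increases with $\A$ and exceeds $0.37$ at $\A=2/3$. This proves the claim.

(a) The density of $W$ is at most $1/2$ for every $\epsilon$. By (\ref{normal}), the best normal fits therefore stay in a compact set as $\epsilon\to0$, and they converge to $(0,s_0)$. The positive definite Hessian makes the fit $\eta_\epsilon=(m_\epsilon,s_\epsilon)$ unique for small $\epsilon$, and {\bf A4} holds for it.

Rescale as in (\ref{foc2}). Then $\psi=\psi_b$ with $b=\sqrt\A/s_\epsilon\to b_0$, and $U-x=b\epsilon\bar U-\delta_\epsilon$, where $\bar U=U_0-\E U_0$ and $\delta_\epsilon\to0$. The first equation in (\ref{foc2}) gives $\psi_b(\delta_\epsilon)=O(\epsilon^2)$, so $\delta_\epsilon=O(\epsilon^2)$. By (\ref{psib}), uniformly for $b$ near $b_0$,
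\[\chi_b(y):=\psi_b''(y)-(b^2-3)\psi_b(y)=\Big(1-\frac23b^2\Big)\om(b)\,y^3+O(|y|^5),\]
and $|\chi_b(y)|\le C|y|^3$ for all $y$. Dominated convergence yields
\[\A^{3/2}S_\A=\E\chi_b(b\epsilon\bar U-\delta_\epsilon)=(b_0\epsilon)^3\Big\{\Big(1-\frac23b_0^2\Big)\om(b_0)\,\E\bar U^3+o(1)\Big\}.\]
Let $A$ be the Khinchine variable of $U_0$. By the Cauchy--Schwarz inequality,
\[4\E\bar U^3=\E A^3-2\E A\,\E A^2+(\E A)^3\ge\frac{(\operatorname{Var}A)^2}{\E A}>0.\]
In view of (\ref{b0}), $S_\A<0$ for small $\epsilon>0$. Proposition \ref{P1}(b) completes the proof of (a).

(b) By Lemma \ref{L7}, $(0,s_0,0)$ is the only minimizer of $L_0$ under [NE]. The minimum is negative, while $L_0>0$ for large $|m|$, uniformly over the scale parameters in $\Theta$. Hence all minimizers of $L_\epsilon$ over this range converge to $(0,s_0,0)$.

By (a), $\pa_\tau^3L_\epsilon(\eta_\epsilon,0)>0$. Combine this with the positive definite Hessian and the positive fourth derivative. Taylor's formula gives, for $(\eta,\tau)=(m,s,\tau)$ near $(0,s_0,0)$ with $\tau\ge0$,
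\[L_\epsilon(\eta,\tau)-L_\epsilon(\eta_\epsilon,0)\ge C_1|\eta-\eta_\epsilon|^2-C_2|\eta-\eta_\epsilon|\,\tau^3+C_3\tau^4.\]
The neighborhood and the positive constants do not depend on small $\epsilon$. After shrinking the neighborhood so that $C_2^2\tau^2<4C_1C_3$, the right side is positive except at $(\eta_\epsilon,0)$. This point is therefore the only minimizer of $L_\epsilon$. By (\ref{L}) and {\bf A1}, $\theta^\circ$ is the only pseudo parameter, and Proposition \ref{P1}(b) applies.\hfill$\Box$\\

\noindent{\bf Proof of Proposition \ref{P2}}\\
We use the variation diminishing theorem (Karlin, 1968, Chapter 5, Theorem 3.1). If a bounded function has $j\le3$ sign changes, then its convolution with a P\'olya frequency function of order $4$ has at most $j$ sign changes. If the convolution has exactly $j$, the signs occur in the same order.

For $\rho\in\mathbb R$, the odd function $\psi''-\rho\psi$ is the convolution of the density of $V$ with $\{y^3-(3+\rho)y\}\om(y)$. The latter has signs $(-,+)$ or $(-,+,-,+)$. If $R(y_1)>\rho>R(y_2)$ for some $0<y_1<y_2$, then $\psi''-\rho\psi$ has signs $(+,-,+,-)$ at $-y_2,-y_1,y_1,y_2$, which is impossible. So $R$ is nondecreasing on $(0,\infty)$.

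The function $R$ is analytic there. It is not constant, because no odd solution of $\psi''=\rho\psi$ is positive and integrable on $(0,\infty)$. Hence $R$ is strictly increasing. Lemma \ref{L1} and Proposition \ref{P1}(a), which hold for every $\A>0$, give the result.\hfill$\Box$

\bigskip
\noindent{\bf References}
\begin{description}
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. {\it Scandinavian Journal of Statistics}, {\bf 12}, 171--178.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, {\bf 85}, 549--559.
\item Blaschke, W. (1923). {\it Vorlesungen \"uber Differentialgeometrie II: Affine Differentialgeometrie}. Springer.
\item Carree, M. A. (2002). Technological inefficiency and the skewness of the error component in stochastic frontier analysis. {\it Economics Letters}, {\bf 77}, 101--107.
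\item Dharmadhikari, S. and Joag-Dev, K. (1988). {\it Unimodality, Convexity, and Applications}. Academic Press.
\item Ferguson, T. S. (1996). {\it A Course in Large Sample Theory}. Chapman \& Hall.
\item Hafner, C. M., Manner, H. and Simar, L. (2018). The ``wrong skewness'' problem in stochastic frontier models: a new approach. {\it Econometric Reviews}, {\bf 37}(4).
\item Horrace, W. C. and Wright, I. A. (2020). Stationary points for parametric stochastic frontier models. {\it Journal of Business \& Economic Statistics}, {\bf 38}, 516--526.
\item Karlin, S. (1968). {\it Total Positivity, Volume I}. Stanford University Press.
\item Kovchegov, Y., Negr\'on, A., Pertel, C. and Wang, C. (2022). Extensions of true skewness for unimodal distributions. arXiv:2209.11139.
\item Papadopoulos, A. and Parmeter, C. F. (2024). The wrong skewness problem in stochastic frontier analysis: a review. {\it Journal of Productivity Analysis}, {\bf 61}, 121--134.
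\item Simar, L. and Wilson, P. W. (2010). Inferences from cross-sectional, stochastic frontier models. {\it Econometric Reviews}, {\bf 29}, 62--98.
\item Song, J., Oh, D. and Kang, J. (2017). Robust estimation in stochastic frontier models. {\it Computational Statistics and Data Analysis}, {\bf 105}, 243--267. Numerical values are quoted from arXiv:1507.07902.
\item Stead, A. D., Wheat, P. and Greene, W. H. (2023). Robust maximum likelihood estimation of stochastic frontier models. {\it European Journal of Operational Research}, {\bf 309}, 188--201.
\item Waldman, D. M. (1982). A stationary point for the stochastic frontier likelihood. {\it Journal of Econometrics}, {\bf 18}, 275--279.
\end{description}
\end{document}
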